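# Repeated Compression of Identically Prepared States with Nondegenerate Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to $O(\log\log n)$ qubits, the memory needed to compress and rebuild $n$ identically prepared systems any number of times in succession. The result covers full-rank states of fixed dimension with nondegenerate spectrum, at errors from $1/2$ down to any inverse polynomial. For such qubit states with known spectrum, a memory of $\log n$ qubits supports unlimited recompression with error $n^{-1/4+o(1)}$, and this exponent is optimal. Maintaining error $n^{-1/2}$ takes $\frac32\log n$ qubits, because a geometric phase forces the total angular momentum to be nearly conserved.

---

*Introduction.* Lossy compression can degrade data a little more each time they are unpacked and packed again. For classical data one avoids this by keeping a copy of the compressed file, but quantum data cannot be copied. Consider a chain of stations, each of which rebuilds a sequence of $n$ identically prepared particles and later compresses it for the next station. How large must the memory be if the sequence has to remain accurate along the whole chain?

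A single cycle of compression is well studied. Pure qubits fit exactly into $\log(n+1)$ qubits [1]. For mixed qubits of known spectrum, Yang, Chiribella, and Ebler used $\frac32\log n$ qubits, which is optimal for covariant encoding and decoding that conserves the total angular momentum [2]. Yang, Chiribella, and Hayashi removed the conservation law by means of universal cloning, and reached $\log n$ qubits with error $n^{-1/2+o(1)}$ [3]. The leading cost is now known for generic parametric families, both quantum [4] and classical [5]. For known spectrum, Hayden, Maloney, Wang, and Yang recently found the optimal additive constant in every dimension, with error $O(\log n/\sqrt n)$ [6].

These results leave the repeated task open. The protocol of Ref. [2] can be iterated freely, but that of Ref. [3] cannot. Cloning shrinks the Bloch vector [7], so the mean spin of its memory decays to zero under iteration.

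In this Letter we find how much of the memory saving survives repetition. The input is $R=\rho_g^{\otimes n}$, where $\rho_g=g\rho g^\dagger$, the unitary $g\in\mathsf U(d)$ is unknown, and $\rho=\mathrm{diag}(p)$ with $p_1>\dots>p_d>0$. The spectrum $p$ lies in a fixed set $\mathsf P$ of such vectors. This set is either a point (*known spectrum*) or a closed ball of positive radius in the simplex (*unknown spectrum*). The number of real parameters is $f=d^2-d$ or $f=d^2-1$, respectively.

A *$t$-cycle protocol* is a sequence of channels $\Lambda_s=\mathcal D_s\circ\mathcal E_s$, each passing through a memory of dimension at most $d_{\rm enc}$. Classical registers count as memory, and no entanglement or randomness is shared. Only the $n$ particles pass from a decoder to the next encoder. The channels are otherwise arbitrary and may differ from cycle to cycle. The error is

$$
\sup_{s\le t}\ \sup_{g,\;p\in\mathsf P}\ \mathrm{dist}\big(\Phi_s(R),R\big),\qquad \Phi_s:=\Lambda_s\circ\dots\circ\Lambda_1,
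$$

where $\mathrm{dist}(A,B):=\frac12\|A-B\|_1$. Let $M(n,\epsilon,t)$ be the least value of $\log d_{\rm enc}$ compatible with error at most $\epsilon$.

**Theorem 1.** *Fix $d\ge2$, a set $\mathsf P$ as above, and $A\ge1$. Uniformly in $n^{-A}\le\epsilon\le1/2$ and $1\le t\le\infty$,*

$$
M(n,\epsilon,t)=\frac f2\log n+(d-1)\log\frac{\sqrt n}{h_*}+O(\log\log n),
$$

*where, with $\eta:=\epsilon^2+\epsilon/t$,*

$$
h_*=\begin{cases}\min\{\sqrt n,\ \max\{1,n\eta\}\}&\text{for known spectrum,}\\[2pt] \max\{1,\sqrt{n\eta}\}&\text{for unknown spectrum.}\end{cases}
$$

For qubits of known spectrum and $\epsilon=n^{-a}$, the theorem reads, up to $O(\log\log n)$,

$$
M(n,n^{-a},\infty)=\begin{cases}\log n&0<a\le1/4,\\ (\tfrac12+2a)\log n&1/4\le a\le1/2,\\ \tfrac32\log n&a\ge1/2.\end{cases}
$$

At error $n^{-1/2}$, the cost of $t$ cycles is $\log n+\log\min\{t,\sqrt n\}$ to the same precision. The saving of Ref. [3] is thus exhausted after $\sqrt n$ cycles, whatever protocol is used.

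If one only asks for vanishing error, repetition is free even at the level of the additive constant. To achieve this, our protocol breaks the symmetry of the problem.

**Theorem 2.** *Let the spectrum be known, positive, and nondegenerate, and let $t=\infty$.*

*(i) There is a protocol with error $O\big((\log n/n)^{1/4}\big)$ and*

$$
d_{\rm enc}=(1+o(1))\prod_{i<j}\frac{n(p_i-p_j)}{j-i}.
$$

*(ii) A protocol that repeats a single $\mathsf U(d)$-covariant channel with error at most $\epsilon\le1/2$ satisfies*

$$
d_{\rm enc}\ge c\,n^{f/2}\min\left\{\sqrt n,\ \frac1{\epsilon\log^{3/2}n}\right\}^{d-1}.
$$

The dimension in (i) is optimal already for one cycle with vanishing error [6, Theorem 1]. By (ii), iterating a covariant channel with that memory gives error $\Omega(\log^{-3/2}n)$.

Throughout, $n$ is large, $\ell:=\log n$, and $c,C$ denote positive constants depending only on $d$, $\mathsf P$, and $A$.

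*Repeatable protocol for known spectrum.* By Schur–Weyl duality [8], the input takes the form

$$
R=\bigoplus_\lambda q_\lambda\left(\rho_{g,\lambda}\otimes\frac{I}{m_\lambda}\right)\quad\text{on}\quad\bigoplus_\lambda\mathcal H_\lambda\otimes\mathcal M_\lambda .
$$

Here $\lambda$ runs over Young diagrams with $n$ boxes and at most $d$ rows. The irreducible space $\mathcal H_\lambda$ has dimension $d_\lambda$, and the multiplicity space $\mathcal M_\lambda$ has dimension $m_\lambda$. We call the numbers $\lambda_j-\lambda_{j+1}$ the *gaps* of $\lambda$. For qubits the only gap is twice the total angular momentum $J$.

The distribution $q_\lambda$ has width $\sqrt n$ around $np$, so the relevant gaps exceed $c_0n$ for some $c_0>0$ fixed by $\mathsf P$. Memory is saved by storing several blocks in one space $\mathcal H_\mu$. To make this repeatable, we replace the cloning channel by isometries, which the next encoder can undo exactly.

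**Lemma 1.** *Let $\lambda$ be a diagram with $n$ boxes, and let $\mu$ be a highest weight with all gaps at least $c_0n$. Suppose that the gaps of $\lambda-\mu$ lie in $[0,\delta n]$.*

*(a) For every $m\ge n^2$ there are isometries $V_1,\dots,V_m:\mathcal H_\mu\to\mathcal H_\lambda$ such that, for all $g$ and all $p\in\mathsf P$,*

$$
\frac1m\sum_{k=1}^m\mathrm{dist}\big(V_k\rho_{g,\mu}V_k^\dagger,\ \rho_{g,\lambda}\big)\le C\sqrt\delta .
$$

*(b) There are channels $\mathcal C_{\mu\to\lambda}$ and $\mathcal C_{\lambda\to\mu}$, independent of $g$ and $p$, that convert $\rho_{g,\mu}$ and $\rho_{g,\lambda}$ into each other with error at most $C\delta$.*

Part (b) is the cloning estimate of Ref. [6, Theorem 2], which sharpens and extends Ref. [3, Lemma 1]. The Appendix includes a short derivation that is uniform in $p$.

Part (a) is the new ingredient. Each $V_k$ is the polar part of a Gaussian combination of the Kraus operators of the cloner, so we obtain a randomized economical cloner in the sense of Refs. [9]. For qubits, the combination is multiplication by a random $\mathsf{SU}(2)$ polynomial [10], which resembles the insertion of quasiholes in a quantum Hall state [11].

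A single isometry would not suffice. Let $V$ map spin $J$ to spin $K>J$. The overlap $\langle K,K|U_K(g)^\dagger VU_J(g)|J,J\rangle$ acquires the factor $e^{2i(J-K)\theta}$ under $g\mapsto ge^{i\theta\sigma^z}$. Since $\mathsf{SU}(2)$ is simply connected, the overlap must vanish at some $g$. There the leading eigenvectors of the output and of the target are orthogonal. Averaging over $k$ spreads these failures over the sphere, and the multiplicity register holds $k$ at no cost in memory.

Identify $\lambda$ with $(\lambda_1,\dots,\lambda_{d-1})$, divide $\mathbb Z^{d-1}$ into cubes of side $h$, and keep the cubes that contain typical diagrams. For each kept cube $b$, choose $\mu_b$ so that each of its gaps is the minimum of that gap over the cube. For $\lambda\in b$, Lemma 1(a) with $m=m_\lambda$ defines an isometry

$$
W_\lambda:=\sum_{k=1}^{m_\lambda}V_k\otimes|k\rangle\langle k|\;:\ \mathcal H_{\mu_b}\otimes\mathcal M_\lambda\to\mathcal H_\lambda\otimes\mathcal M_\lambda .
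$$

Let $r_b$ be the distribution $q$ conditioned on $b$. The *isometric protocol* has memory $\bigoplus_b\mathcal H_{\mu_b}$ and works as follows.

- *Encoder.* Measure $\lambda$. If it lies in a kept cube $b$, test whether the state is in the range of $W_\lambda$. On success, apply $W_\lambda^\dagger$, discard $\mathcal M_\lambda$, and store the result in $\mathcal H_{\mu_b}$. In all other cases store a fixed state.
- *Decoder.* Measure $b$ and draw $\lambda$ from $r_b$. Prepare $\mathcal M_\lambda$ in the maximally mixed state and apply $W_\lambda$.

The encoder undoes every step of the decoder except the measurement of $b$. Hence $\mathcal D\circ\mathcal E\circ\mathcal D=\mathcal D$, and all cycles after the first leave the state unchanged. The error is $O(\sqrt{h/n})$ for every $t$. For short chains one uses the channels of Lemma 1(b) instead, with accumulated error $O(th/n)$. The better option allows $h$ of order $h_*$, which gives the upper bound in Theorem 1.

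With a single cube we obtain Theorem 2(i). We also obtain an approximate version of the factorization that characterizes sufficient statistics [12]:

$$
\mathrm{dist}\big(\rho_g^{\otimes n},\ W(\rho_{g,\mu}\otimes\tau)W^\dagger\big)=O\big((\ell/n)^{1/4}\big)\qquad\forall g. \tag{1}
$$

The isometry $W=\bigoplus_\lambda W_\lambda$ and the state $\tau=\bigoplus_\lambda r_b(\lambda)I/m_\lambda$ do not depend on $g$. Any such factorization yields a protocol for $t=\infty$ with at most twice its error. By Theorem 1, the exponent $1/4$ is therefore optimal among factorizations whose first factor has dimension $O(n^{f/2})$. Approximate factorization of channels that are nearly idempotent on all inputs was studied by Kitaev [13]. Here accuracy is assumed only on the given family of states.

*Optimality for known spectrum.* We show that some cycle of every accurate protocol obeys an approximate conservation law. Let $\sigma_j^x,\sigma_j^y,\sigma_j^z$ be the Pauli matrices on $\mathrm{span}\{|j\rangle,|j+1\rangle\}$, extended by zero. For a channel $\Lambda$ define

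$$
v_j(\varphi):=1-\mathbb E\,\mathrm{Re}\,\mathrm{Tr}\big[U^\dagger\Lambda(UR)\big],\qquad U=\big(ge^{-i\varphi\sigma^z_j}g^\dagger\big)^{\otimes n}. \tag{2}
$$

The average is over Haar-distributed $g$. For unknown spectrum, it also runs over $p$ uniform in the ball concentric with $\mathsf P$ and of half its radius. For qubits, $v_1(\varphi)$ is the mean of $1-\cos(2\varphi\,\Delta J_z)$, where $\Delta J_z$ is the change of the spin along the Bloch vector.

**Lemma 2.** *Consider a $t$-cycle protocol with $t<\infty$ and error at most $\epsilon$, where $\epsilon\ge1/n$. Put $\kappa:=\ell^{3/2}\sqrt\eta$. Some cycle $\Lambda_s$ satisfies, for all $j$ and $0\le\varphi\le1$,*

$$
v_j(\varphi)\le C\big(\kappa\sqrt{n\varphi}+\epsilon\big). \tag{3}
$$

*For unknown spectrum it also satisfies*

$$
v_j(\varphi)\le C\big(\kappa\sqrt n\,\varphi+\epsilon\big). \tag{4}
$$

The idea is easiest to describe for qubits. Quantum Fisher information cannot increase along the chain [14], and its total loss is of order $\epsilon$, up to logarithms. Some cycle therefore loses only about $\epsilon/t$. This cycle nearly commutes with rotations about axes orthogonal to the Bloch vector.

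Now use these rotations to carry the Bloch vector around a small circle. The net effect is a rotation about the Bloch vector itself, by an angle proportional to the enclosed area [15]. The accumulated error is proportional only to the perimeter. This explains the factor $\sqrt\varphi$ in Eq. (3).

The next lemma converts conservation into a memory cost.

**Lemma 3.** *Let $\Lambda$ be one cycle with memory dimension $d_{\rm enc}$.*

*(a) If its error is at most $1/2$, then $d_{\rm enc}\ge cn^{f/2}$.*

*(b) Suppose its error is at most $1/20$ and, for some $h\ge2$, one has $v_j(\varphi)\le1/(20d)$ for all $j$ and $0\le\varphi\le2/h$. Then*

$$
d_{\rm enc}\ge c\,n^{f/2}\left(\sqrt n/h\right)^{d-1}.
$$

Both lemmas are proved in the Appendix. To deduce the lower bound, note that each $\Lambda_s$, used alone, has error at most $2\epsilon$. Let $1/n\le\epsilon\le\epsilon_0$, with $\epsilon_0$ a sufficiently small constant. By Eq. (3), Lemma 3(b) applies with $h=C\max\{1,n\kappa^2\}$. Together with Lemma 3(a), this gives

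$$
d_{\rm enc}\ge c\,n^{f/2}\left(\frac{\sqrt n}{\ell^3h_*}\right)^{d-1}. \tag{5}
$$

For $\epsilon>\epsilon_0$ we have $h_*\ge c\sqrt n$, and Lemma 3(a) applied to $\Lambda_1$ suffices. For $\epsilon<1/n$ we use the bound at $\epsilon=1/n$, where $h_*\le2$. For $t=\infty$ we keep only the first $\lceil1/\epsilon\rceil$ cycles. Thus Eq. (5) holds throughout the range of Theorem 1.

*Repeatable protocol for unknown spectrum.* The decoder can no longer sample from $q$. For long chains we use the isometric protocol with $r_b$ uniform on the cube, as in the full-model decoder of Ref. [3]. It still satisfies $\mathcal D\circ\mathcal E\circ\mathcal D=\mathcal D$, and its error is $O(h/\sqrt n)$.

For short chains we use linear interpolation, a familiar device in the comparison of statistical experiments [16]. For $b\in h\mathbb Z^{d-1}$, set

$$
w_b(\lambda):=\prod_{j<d}\big(1-|\lambda_j-b_j|/h\big)_+ ,
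$$

and let $\mu_b$ have the minimal gaps on the support of $w_b$.

- *Encoder.* Measure $\lambda$, discard $\mathcal M_\lambda$, draw $b$ with probability $w_b(\lambda)$, and apply $\mathcal C_{\lambda\to\mu_b}$. For atypical $\lambda$ store a fixed state.
- *Decoder.* Measure $b$, draw $\lambda'$ with probability $h^{1-d}w_b(\lambda')$, apply $\mathcal C_{\mu_b\to\lambda'}$, and append $I/m_{\lambda'}$.

This *interpolating protocol* has error $O(th^2/n)$. Again, the better of the two options allows $h$ of order $h_*$. The details are in the Appendix.

*Optimality for unknown spectrum.* The component of the spin along the Bloch vector now carries Fisher information itself. This is the origin of the stronger bound (4). Lemma 3(b) then applies with $h=C\max\{1,\sqrt n\,\kappa\}$. The preceding argument gives Eq. (5) with $\ell^{3/2}$ in place of $\ell^3$, which completes the lower bounds of Theorem 1.

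*Conclusion.* For qubits, conservation of angular momentum was assumed in Ref. [2] and dropped in Ref. [3]. We have shown that repetition restores it, to a precision of about $n(\epsilon^2+\epsilon/t)$, and that suitable protocols use all the remaining freedom up to logarithmic factors. We have not determined the $O(\log\log n)$ term, and our estimates are not uniform as eigenvalues merge or vanish. The isometries of Lemma 1 come from a probabilistic argument, and their efficient implementation remains open.

---

# Appendix

## A. Elementary properties of the Schur–Weyl blocks

We use standard facts about representations of $\mathsf U(d)$ [8]. The weights of $\mathcal H_\lambda$ have the form $\lambda-\gamma$, where the *depth* $\gamma$ is a sum of $|\gamma|$ simple roots $e_j-e_{j+1}$. Let $P_{\lambda,\gamma}$ project on the corresponding weight space, and write $p^\alpha:=\prod_ip_i^{\alpha_i}$. At $g=I$ the block state and its probability are

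$$
\rho_\lambda=\frac1{Z_\lambda}\sum_\gamma p^{-\gamma}P_{\lambda,\gamma},\qquad q_\lambda=m_\lambda\,p^\lambda Z_\lambda .
$$

The rank of $P_{\lambda,\gamma}$ is at most the number of ways of writing $\gamma$ as a sum of positive roots. Summing geometric series gives

$$
1\le Z_\lambda\le Z:=\prod_{i<j}\frac1{1-p_j/p_i},\qquad\sum_\gamma|\gamma|\,\mathrm{Tr}[\rho_\lambda P_{\lambda,\gamma}]\le C. \tag{6}
$$

If all gaps are at least $c_0n$, every nonidentity permutation contributes an exponentially small term to Weyl's character formula. Therefore

$$
Z_\lambda\ge Z(1-Ce^{-cn}). \tag{7}
$$

The multiplicity $m_\lambda$ is at most the dimension $n!/\prod_i\lambda_i!$ of the weight-$\lambda$ subspace of $(\mathbb C^d)^{\otimes n}$. Hence $q_\lambda$ is at most $Z$ times a multinomial probability, and

$$
q_\lambda\le Cn^{-(d-1)/2},\qquad\sum_{|\lambda-np|>u\sqrt n}q_\lambda\le Ce^{-cu^2}. \tag{8}
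$$

Choose $C_1$ so that the last sum is at most $n^{-3A}$ for $u=C_1\sqrt\ell$. We call $\lambda$ *typical* if it is within $C_1\sqrt{n\ell}$ of $n\mathsf P$.

Every lattice point within $O(\sqrt{n\ell})$ of a typical diagram is a diagram with all rows and gaps at least $c_0n$. Its multiplicity exceeds $n^2$. Indeed, $m_\lambda$ counts standard tableaux, and the subdiagram $(\lambda_2,\lambda_2)$ already has at least $2^{\lambda_2-1}$ of them. Finally, Weyl's dimension formula reads

$$
d_\lambda=\prod_{i<j}\frac{\lambda_i-\lambda_j+j-i}{j-i}. \tag{9}
$$

## B. Proof of Lemma 1

Put $\nu=\lambda-\mu$. If all gaps of $\nu$ vanish, the two representations differ by a power of the determinant and the conversions are exact. We may therefore assume $\delta\ge1/n$.

### The cloning channel

The space $\mathcal H_\lambda$ occurs exactly once in $\mathcal H_\mu\otimes\mathcal H_\nu$. Let $P$ be the projection onto it, viewed as a map into $\mathcal H_\lambda$. For $x\in\mathcal H_\nu$ define

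$$
K(x)\psi:=\sqrt{d_\mu/d_\lambda}\;P(\psi\otimes x).
$$

Choose an orthonormal basis $\{u_\alpha\}$ of $\mathcal H_\nu$ in which $u_0$ has highest weight, and put $K_\alpha:=K(u_\alpha)$. By Schur's lemma,

$$
\sum_\alpha K_\alpha^\dagger K_\alpha=I,\qquad\sum_\alpha K_\alpha K_\alpha^\dagger=\frac{d_\mu}{d_\lambda}I\le I. \tag{10}
$$

The cloner and its reverse [6, 7] are the covariant channels

$$
\mathcal C_{\mu\to\lambda}(\cdot)=\sum_\alpha K_\alpha\cdot K_\alpha^\dagger,\qquad\mathcal C_{\lambda\to\mu}(\cdot)=\frac{d_\lambda}{d_\mu}\sum_\alpha K_\alpha^\dagger\cdot K_\alpha .
$$

We first show that $K_0$ carries almost all the probability on $\rho_\mu$. The quadratic Casimir operator has eigenvalue $c_\lambda=(\lambda,\lambda+2\varrho)$ on $\mathcal H_\lambda$, where $\varrho$ is half the sum of the positive roots. For any other component $\lambda'$ of $\mathcal H_\mu\otimes\mathcal H_\nu$, the difference $\lambda-\lambda'$ is a nonzero sum of simple roots. Thus

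$$
c_\lambda-c_{\lambda'}=(\lambda-\lambda',\lambda+\lambda'+2\varrho)\ge c_0n .
$$

For a unit vector $\psi$ of depth $\gamma$, the Casimir expectation in $\psi\otimes u_0$ equals

$$
c_\mu+c_\nu+2(\mu-\gamma,\nu)=c_\lambda-2(\gamma,\nu).
$$

Since $(\gamma,\nu)\le|\gamma|\delta n$, it follows that $1-\|P(\psi\otimes u_0)\|^2\le C|\gamma|\delta$. Equation (9) gives $d_\mu/d_\lambda\ge1-C\delta$. Averaging with Eq. (6), we obtain

$$
\mathrm{Tr}\big[\rho_\mu(I-|K_0|^2)\big]\le C\delta,\qquad|K_0|:=(K_0^\dagger K_0)^{1/2}. \tag{11}
$$

The operator $K_0$ preserves depth. Hence $|K_0|$ commutes with $\rho_\mu$, and $\rho_\lambda K_0=\zeta K_0\rho_\mu$ with $\zeta:=Z_\mu/Z_\lambda$.

For $x\ne0$ the operator $K(x)$ is injective. To see this, let $\psi_0$ be the highest-weight vector of $\mathcal H_\mu$. If $P(\psi\otimes x)=0$, then $\langle\psi|U_\mu(g)\psi_0\rangle\langle x|U_\nu(g)u_0\rangle=0$ for all $g$. Both factors are real analytic on a connected group, so one vanishes identically. Irreducibility then forces $\psi=0$.

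We can thus define the isometries

$$
V(x):=K(x)|K(x)|^{-1},\qquad S:=V(u_0).
$$

Since $S$ preserves depth, $\zeta S\rho_\mu S^\dagger\le\rho_\lambda$. In particular $\zeta\le1$, while Eqs. (6) and (7) give $\zeta\ge1-Ce^{-cn}$.

Two states that dominate a common positive operator of trace $1-y$ are at distance at most $y$. Consequently,

$$
\mathrm{dist}(S\rho_\mu S^\dagger,\rho_\lambda)\le Ce^{-cn}. \tag{12}
$$

Likewise, $\mathcal C_{\mu\to\lambda}(\rho_\mu)$ and $\rho_\lambda$ both dominate $\zeta K_0\rho_\mu K_0^\dagger$. The states $\mathcal C_{\lambda\to\mu}(\rho_\lambda)$ and $\rho_\mu$ both dominate $K_0^\dagger\rho_\lambda K_0=\zeta|K_0|^2\rho_\mu$. Equation (11) and covariance now prove part (b).

### The random isometry

Let $x=\sum_\alpha x_\alpha u_\alpha$ have independent standard complex Gaussian components. Write $K=K(x)$, $V=V(x)$, and $\xi=\sqrt{\rho_\mu}$, and set

$$
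E_1:=K\xi-x_0S\xi,\qquad E_2:=K^\dagger S\xi-\bar x_0\xi .
$$

We use $K_0=S|K_0|$, the two relations (10), and the inequality $(I-|K_0|)^2\le I-|K_0|^2$. For $k=1,2$ they give, in Hilbert–Schmidt norm,

$$
\mathbb E\big[\|E_k\|_2^2\,\big|\,x_0\big]\le(1+|x_0|^2)\,\mathrm{Tr}\big[\rho_\mu(I-|K_0|^2)\big]\le C(1+|x_0|^2)\delta .
$$

Put $\omega=x_0/|x_0|$ and $Q=KV^\dagger=VK^\dagger\ge0$. Direct expansion shows that

$$
(Q+|x_0|I)(V\xi-\omega S\xi)=E_1-\omega VE_2 .
$$

Therefore

$$
\mathrm{dist}(V\rho_\mu V^\dagger,S\rho_\mu S^\dagger)\le\|V\xi-\omega S\xi\|_2\le\frac{\|E_1\|_2+\|E_2\|_2}{|x_0|}.
$$

For a complex Gaussian, $\mathbb E|x_0|^{-1}=\sqrt\pi$ is finite. Together with Eq. (12), this proves

$$
\mathbb E\;\mathrm{dist}\big(V(x)\rho_{g,\mu}V(x)^\dagger,\rho_{g,\lambda}\big)\le C\sqrt\delta \tag{13}
$$

at $g=I$. The bound holds for every $g$, because $U_\lambda(g)V(x)U_\mu(g)^\dagger=V(U_\nu(g)x)$ and the law of $x$ is unitarily invariant.

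The distance in Eq. (13) lies in $[0,1]$ and is $Cn$-Lipschitz in $(g,p)$, uniformly in $x$. Take an $n^{-2}$-net of $\mathsf U(d)\times\mathsf P$ of polynomial size, and draw $m\ge n^2$ independent samples of $x$. By Hoeffding's inequality, at each net point the empirical mean exceeds the expectation by $n^{-1/2}$ with probability at most $e^{-2n}$. Some choice of samples therefore works on the whole net. Since $n^{-1/2}\le\sqrt\delta$, part (a) follows. ∎

## C. Precision analysis for known spectrum

Lemma 1 applies within each kept cube with $\delta=C(h-1)/n$. Let $\bar q$ be $q$ conditioned on the kept cubes, and consider the memory state $\omega_g=\bigoplus_b\bar q(b)\rho_{g,\mu_b}$. For the isometric decoder, Lemma 1(a) and Eq. (8) give

$$
\mathrm{dist}(\mathcal D(\omega_g),R)\le C\sqrt{(h-1)/n}+n^{-3A}.
$$

The state $\mathcal D(\omega_g)$ is fixed by $\Lambda=\mathcal D\circ\mathcal E$. Contractivity then yields, for every $s$,

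$$
\mathrm{dist}(\Lambda^s(R),R)\le2\,\mathrm{dist}(\mathcal D(\omega_g),R)\le C\sqrt{(h-1)/n}+2n^{-3A}. \tag{14}
$$

For short chains, the encoder measures $\lambda$, discards $\mathcal M_\lambda$, and applies $\mathcal C_{\lambda\to\mu_b}$. The decoder draws $\lambda'$ from $r_b$, applies $\mathcal C_{\mu_b\to\lambda'}$, and appends $I/m_{\lambda'}$. By Lemma 1(b), both $\mathrm{dist}(\mathcal E(R),\omega_g)$ and $\mathrm{dist}(\mathcal D(\omega_g),R)$ are at most $C\delta+n^{-3A}$. The error over $t$ cycles is thus at most

$$
Ct\big[(h-1)/n+n^{-3A}\big]. \tag{15}
$$

Take $h=1+\lfloor c\min\{\sqrt n,n\eta\}\rfloor$ with $c$ small. If $t\ge1/\epsilon$, then $\eta\le2\epsilon^2$ and the bound (14) is at most $\epsilon$. Otherwise $\eta\le2\epsilon/t$ and $t\le n^A$, so the bound (15) is at most $\epsilon$.

There are at most $(C\sqrt{n\ell}/h)^{d-1}$ kept cubes, and each contributes $d_{\mu_b}\le Cn^{f/2}$. Since $h\ge ch_*$, this proves the upper bound of Theorem 1 for known spectrum.

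For Theorem 2(i) and Eq. (1), use one cube of side $O(\sqrt{n\ell})$ containing all typical diagrams. The error follows from Eq. (14) and the dimension from Eq. (9). ∎

## D. Proof of Lemma 2

Write $a\bullet b:=(ab+ba)/2$ and $R_s:=\Phi_s(R)$, with $\Phi_0=\mathrm{id}$. Let $\mathsf A$ consist of the operators $\sigma^x_j$ and $\sigma^y_j$. For unknown spectrum, include also $\sigma_j^z-\mathrm{Tr}[\rho\sigma_j^z]\,I$. Every $a\in\mathsf A$ satisfies $\mathrm{Tr}[\rho a]=0$. Define the collective observable

$$
X=X(g,a):=\frac1{\sqrt n}\sum_{k=1}^n(gag^\dagger)^{(k)},
$$

where the superscript indicates the particle acted on.

### Preservation of derivatives

We claim that, for all $s\le t$,

$$
\|(\Phi_s-\mathrm{id})(X\bullet R)\|_1\le C\epsilon\sqrt\ell . \tag{16}
$$

There is an analytic curve $\rho(\theta)$ of unit trace, lying in the family for small real $\theta$, with $\rho(0)=\rho$ and $\rho'(0)=a\bullet\rho$. For off-diagonal $a$, nondegeneracy provides a Hermitian $b$ with $-i[b,\rho]=a\bullet\rho$, and we take $e^{-i\theta b}\rho e^{i\theta b}$. For diagonal $a$ we take $\rho+\theta a\rho$.

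For small complex $\theta$, write $\rho(\theta)=\rho+D$ with $\mathrm{Tr}D=0$. The Cauchy–Schwarz inequality gives

$$
\|\rho(\theta)\|_1\le\|\rho^{-1/2}(\rho+D)\|_2=\big(1+\mathrm{Tr}[D^\dagger\rho^{-1}D]\big)^{1/2}\le1+C|\theta|^2 .
$$

Consider the analytic function

$$
G(z):=(\Phi_s-\mathrm{id})\big([g\rho(z/\sqrt n)g^\dagger]^{\otimes n}\big).
$$

Its trace norm is at most $2n^C$ on the disc $|z|\le\sqrt\ell$, and at most $2\epsilon$ on the real diameter. In either half-disc, the harmonic measure of the arc seen from $z$ is at most $C|z|/\sqrt\ell$. Apply the two-constants theorem [17] to the subharmonic function $\ln\|G\|_1$. Since $\epsilon\ge1/n$, it gives

$$
\|G(z)\|_1\le2\epsilon\,n^{C|z|/\sqrt\ell}.
$$

On the circle $|z|=1/\sqrt\ell$ this is at most $C\epsilon$. Cauchy's estimate for $G'(0)$ proves Eq. (16).

### Bounded logarithmic derivatives

We have $X\bullet R=\sqrt R\,Y\sqrt R$, where $Y$ is the collective observable built from $\rho^{-1/2}(a\bullet\rho)\rho^{-1/2}$. In the state $R$, it is a normalized sum of independent, bounded, centered variables.

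Clip its spectrum to $[-B,B]$ with $B=C\sqrt\ell$, and call the result $\bar Y$. For $C$ large, Hoeffding's inequality gives $\mathrm{Tr}[R\,|Y-\bar Y|]\le1/n$. Define $T_s:=\Phi_s(\sqrt R\,\bar Y\sqrt R)$. By positivity and Eq. (16),

$$
-BR_s\le T_s\le BR_s,\qquad\|T_s-X\bullet R\|_1\le C\epsilon\sqrt\ell . \tag{17}
$$

The Hermitian operator

$$
L_s=L_s(g,a):=2\int_0^\infty e^{-uR_s}\,T_s\,e^{-uR_s}\,du \tag{18}
$$

satisfies $L_s\bullet R_s=T_s$. The first relation in Eq. (17) gives $\|L_s\|\le B$. Hence

$$
\|(L_s-X)\bullet R\|_1\le B\|R-R_s\|_1+\|T_s-X\bullet R\|_1\le C\epsilon\sqrt\ell .
$$

We remove the symmetrization by a Schur multiplier estimate of a standard type (compare Ref. [18]). For any operator $O$, put $Q=O\bullet R$. Then

$$
OR=Q+\int_0^\infty\frac{R^{-iu}QR^{iu}-R^{iu}QR^{-iu}}{i\sinh\pi u}\,du .
$$

In an eigenbasis of $R$, this is the identity $\tanh(y/2)=2\int_0^\infty\sin(uy)/\sinh(\pi u)\,du$. Since $\|\ln R\|\le Cn$, the numerator has trace norm at most $\min\{2,Cnu\}\|Q\|_1$. Thus $\|OR\|_1\le C\ell\|Q\|_1$, and

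$$
\|(L_s-X)R\|_1\le C\epsilon\,\ell^{3/2}. \tag{19}
$$

### A cycle with small information loss

Let $\Gamma_s$ be a Stinespring isometry of $\Lambda_s$, and let $F_s:=\mathrm{Tr}[R_sL_s^2]=\mathrm{Tr}[T_sL_s]$. Expanding the square and using $\Lambda_s(T_{s-1})=T_s$, we find

$$
\begin{aligned}
\big\|\big[(L_s\otimes I)\Gamma_s-\Gamma_sL_{s-1}\big]\sqrt{R_{s-1}}\big\|_2^2&=F_s+F_{s-1}-2\,\mathrm{Tr}[L_s\Lambda_s(T_{s-1})]\\&=F_{s-1}-F_s .
\end{aligned} \tag{20}
$$

On the other hand, $\mathrm{Tr}[R_t(L_t-L_0)^2]\ge0$ implies

$$
\begin{aligned}
F_t&\ge2\,\mathrm{Tr}[T_tL_0]-\mathrm{Tr}[R_tL_0^2]\\&\ge F_0-2B\|T_t-T_0\|_1-B^2\|R_t-R\|_1\ \ge\ F_0-C\epsilon\ell .
\end{aligned}
$$

Sum over $a$ and average over $(g,p)$. There is then a single index $s$ with

$$
\mathbb E\sum_{a\in\mathsf A}(F_{s-1}-F_s)\le C\epsilon\ell/t .
$$

Fix this $s$, write $\Gamma=\Gamma_s$, and define

$$
e(g,p):=\sum_{a\in\mathsf A}\Big(\|(L_s-X)R\|_1+\big\|[(L_s\otimes I)\Gamma-\Gamma X]R\big\|_1\Big).
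$$

In the second norm, replace $X$ by $L_{s-1}$ using Eq. (19). Then replace $R$ by $R_{s-1}$, at a cost of at most $4B\epsilon$. By Eq. (20), the remaining norm is at most $\sqrt{F_{s-1}-F_s}$. Jensen's inequality gives

$$
\mathbb E\,e(g,p)\le C\big(\epsilon\ell^{3/2}+\sqrt{\epsilon\ell/t}\big)\le C\kappa . \tag{21}
$$

### Transport along a path

Let $k:[0,1]\to\mathsf U(d)$ be a smooth path, independent of $g$, with

$$
k(0)=I,\qquad k'(u)=-ik(u)\sum_{a\in\mathsf A}c_a(u)\,a,\qquad c_a(u)\in[-r,r].
$$

The unitary $U(u)=(gk(u)g^\dagger)^{\otimes n}$ obeys $U'=-iHU$, where

$$
H(u)=\sqrt n\sum_ac_a(u)\,X(gk(u),a).
$$

Define $\tilde H$ by replacing $X$ with $L_s$ in this formula. Let $\tilde U$ solve $\tilde U'=-i\tilde H\tilde U$ with $\tilde U(0)=I$. By Eq. (18), $\tilde H$ is bounded and measurable, so $\tilde U$ is an absolutely continuous family of unitaries. Almost everywhere,

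$$
\begin{aligned}
(\tilde U^\dagger U)'&=i\tilde U^\dagger(\tilde H-H)U,\\
\big((\tilde U^\dagger\otimes I)\Gamma U\big)'&=i(\tilde U^\dagger\otimes I)\big[(\tilde H\otimes I)\Gamma-\Gamma H\big]U .
\end{aligned}
$$

Multiply on the right by $R$, use $U(u)R=\rho_{gk(u)}^{\otimes n}U(u)$, and integrate. At $u=1$ we get

$$
\max\Big\{\|(U-\tilde U)R\|_1,\ \big\|[\Gamma U-(\tilde U\otimes I)\Gamma]R\big\|_1\Big\}\le\Delta, \tag{22}
$$

where $\Delta:=r\sqrt n\int_0^1e(gk(u),p)\,du$. Right invariance of the Haar measure and Eq. (21) give $\mathbb E\Delta\le C\kappa r\sqrt n$.

Every operator $O$ with $\|O\|\le2$ satisfies $\|O\sqrt R\|_2^2\le2\|OR\|_1$. Moreover, $\|\Lambda_s(R)-R\|_1\le4\epsilon$. Hence

$$
\begin{aligned}
1-\mathrm{Re}\,\mathrm{Tr}[U^\dagger\Lambda_s(UR)]&=\tfrac12\big\|[\Gamma U-(U\otimes I)\Gamma]\sqrt R\big\|_2^2\\
&\le\big\|[\Gamma U-(\tilde U\otimes I)\Gamma]\sqrt R\big\|_2^2+\mathrm{Tr}\big[|U-\tilde U|^2\Lambda_s(R)\big]\\
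&\le4\Delta+16\epsilon .
\end{aligned} \tag{23}
$$

### Choice of the path

Put $\beta=\pi-\varphi$ and $r=\sqrt{\pi^2-\beta^2}\le\sqrt{2\pi\varphi}$, and take

$$
k(u)=e^{-iu(r\sigma_j^x+\beta\sigma_j^z)}\,e^{iu\beta\sigma_j^z}.
$$

This path uses only off-diagonal generators, since

$$
k^{-1}k'=-ir\big[\cos(2u\beta)\,\sigma_j^x+\sin(2u\beta)\,\sigma_j^y\big].
$$

At $u=1$ the first exponential equals $-I$ on the two-level subspace, so $k(1)=e^{-i\varphi\sigma_j^z}$. Averaging Eq. (23) proves Eq. (3).

For unknown spectrum, take $k(u)=e^{-iu\varphi a}$ with $a=\sigma_j^z-\mathrm{Tr}[\rho\sigma_j^z]I$. This path has $r=\varphi$ and the same endpoint up to a phase, which cancels in Eq. (2). This proves Eq. (4). ∎

## E. Proof of Lemma 3

We begin with part (b). Draw $(g,p)$ as in Eq. (2). Let $N=(N_1,\dots,N_d)$ be the occupation numbers in the eigenbasis of $\rho_g$. The measurements of $N$ and $\lambda$ commute with each other and with $R$. Imagine performing both before $\Lambda$, with outcomes $(\lambda,N)$, and again after it, with outcomes $(\lambda',N')$.

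Let $y_j$ be the change in $N_j-N_{j+1}$. Then $v_j(\varphi)=\mathbb E[1-\cos\varphi y_j]$. If $|y_j|\ge h$, the mean of $1-\cos\varphi y_j$ over $\varphi\in[0,2/h]$ is at least $1/2$. Therefore $\Pr[|y_j|\ge h]\le1/(10d)$. Since the occupation numbers sum to $n$, we have $|N'-N|\le Ch$ with probability at least $9/10$.

By Eq. (6), $|\lambda-N|\le C$ with probability at least $19/20$. The output is within $1/20$ of $R$, so $|\lambda'-N'|\le C$ with probability at least $9/10$. Thus

$$
\Pr\big[|\lambda'-\lambda|\le Ch\big]\ge3/4 .
$$

The joint law of $(\lambda,\lambda')$ is unchanged if the measurements of $N$ and $N'$ are omitted.

Now measure $\lambda'$ and then perform tomography. Measuring each element of a fixed Hermitian basis on a fixed fraction of the particles gives an estimate $\hat\rho$. On the state $R$, it satisfies $\|\hat\rho-\rho_g\|\le C/\sqrt n$ with probability at least $19/20$. The measurement of $\lambda'$ leaves $R$ invariant, so on $\Lambda(R)$ this probability is at least $9/10$.

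The decoder followed by these measurements is a measurement $\{\Pi_o\}$ on the memory, independent of $(g,p)$, with outcomes $o=(\lambda',\hat\rho)$. Call $o$ *correct* for $(g,p,\lambda)$ if $|\lambda'-\lambda|\le Ch$ and $\|\hat\rho-\rho_g\|\le C/\sqrt n$. We have shown that the outcome is correct with probability at least $1/2$.

Because the eigenvalues are distinct, the prior on $\rho_g$ has bounded density on a compact part of an $f$-dimensional embedded manifold. Together with Eq. (8), this shows that any fixed $o$ is correct for a set of triples of prior probability at most

$$
\pi_*:=Cn^{-f/2}(h/\sqrt n)^{d-1}.
$$

On every memory state, the probability of $o$ is at most $\mathrm{Tr}\,\Pi_o$. Hence

$$
\tfrac12\le\pi_*\sum_o\mathrm{Tr}\,\Pi_o=\pi_*\,d_{\rm enc},
$$

which proves part (b).

For part (a), use tomography alone. It succeeds with probability at least $19/20-1/2$, and the same count applies with $\pi_*=Cn^{-f/2}$. ∎

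## F. Precision analysis for unknown spectrum

We need the smoothness of $q$. Put $l_i=\lambda_i+d-i$. In the region $|\lambda-np|\le3C_1\sqrt{n\ell}$, the hook formula and Eq. (7) give $q_\lambda=(1+O(e^{-cn}))\,\tilde q(\lambda)$, where

$$
\tilde q(\lambda):=Z\,n!\,p^\lambda\,\frac{\prod_{i<j}(l_i-l_j)}{\prod_il_i!}.
$$

Extend the factorials by the gamma function, and differentiate within the plane $\sum_i\lambda_i=n$. The first two derivatives of $\ln(l!)$ are $\ln l+O(1/l)$ and $O(1/l)$. With $u=|\lambda-np|/\sqrt n$, we obtain

$$
|\nabla\ln\tilde q|\le C(1+u)/\sqrt n,\qquad\|\nabla^2\ln\tilde q\|\le C/n .
$$

For $|\lambda-np|\le2C_1\sqrt{n\ell}$, it follows that

$$
\sup_{|\lambda'-\lambda|\le C\sqrt n}\|\nabla^k\tilde q(\lambda')\|\le Cn^{-k/2}e^{Cu}q_\lambda\qquad(k=1,2). \tag{24}
$$

By Eq. (8), $\sum_\lambda e^{Cu}q_\lambda\le C$. Below we have $h\le\sqrt n$, so resampling moves $\lambda$ by $O(\sqrt n)$. Both the original and the resampled distribution therefore have mass $O(n^{-3A})$ outside the range of Eq. (24).

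For the isometric protocol, Eq. (24) with $k=1$ shows that averaging $q$ over cubes changes it by at most $C(h-1)/\sqrt n+Cn^{-3A}$ in total variation. This term dominates the error $C\sqrt{(h-1)/n}$ of the isometries, since $h$ is an integer. The argument leading to Eq. (14) bounds the error, for every $t$, by

$$
C\big[(h-1)/\sqrt n+n^{-3A}\big]. \tag{25}
$$

In the interpolating protocol, the diagram is resampled with the kernel

$$
T(\lambda,\lambda')=h^{1-d}\sum_bw_b(\lambda)w_b(\lambda').
$$

This kernel is symmetric and stochastic, and it vanishes unless $\|\lambda'-\lambda\|_\infty\le2(h-1)$. It also has no drift:

$$
\sum_{\lambda'}T(\lambda,\lambda')\,\lambda'=\sum_bw_b(\lambda)\,b=\lambda .
$$

The linear term therefore cancels in the Taylor expansion of $\sum_{\lambda'}T(\lambda,\lambda')\tilde q(\lambda')-\tilde q(\lambda)$. By Eq. (24) with $k=2$, resampling changes $q$ by at most $C(h-1)^2/n+Cn^{-3A}$. The two cloning steps add $C(h-1)/n$. The error over $t$ cycles is at most

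$$
Ct\big[(h-1)^2/n+n^{-3A}\big]. \tag{26}
$$

Take $h=1+\lfloor c\sqrt{n\eta}\rfloor$ with $c$ small. The bound (25) is at most $\epsilon$ when $t\ge1/\epsilon$, and the bound (26) is at most $\epsilon$ otherwise. At most $(Cn/h)^{d-1}$ labels $b$ occur, so

$$
d_{\rm enc}\le(Cn/h)^{d-1}n^{d(d-1)/2}\le Cn^{f/2}\left(\sqrt n/h_*\right)^{d-1}.
$$

This completes the proof of Theorem 1. ∎

## G. Lower bound for covariant protocols

Here we prove Theorem 2(ii). Replace the repeated channel by the limit of the Cesàro means of its positive powers. The resulting channel $\Lambda$ is covariant and idempotent. It passes through the same memory and has error at most $\epsilon$. As in the main text, we may assume $1/n\le\epsilon\le\epsilon_0$.

We use the structure theorem for idempotent channels in finite dimension [12, 19]. There are a subspace $\mathcal H_0=\bigoplus_k\mathcal A_k\otimes\mathcal B_k$, with block projectors $P_k$, and full-rank states $\tau_k$ on $\mathcal B_k$, such that the fixed points of $\Lambda$ are exactly the operators $\bigoplus_kO_k\otimes\tau_k$. Moreover, for $O$ supported on $\mathcal H_0$,

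$$
\Lambda(O)=\bigoplus_k\mathrm{Tr}_{\mathcal B_k}[P_kOP_k]\otimes\tau_k. \tag{27}
$$

By covariance, the unitaries $g^{\otimes n}$ preserve $\mathcal H_0$. They also preserve the algebra $\mathfrak A=\bigoplus_k\mathrm{End}(\mathcal A_k)\otimes I$, which is the range of the adjoint of the map (27). Since $\mathsf U(d)$ is connected, they commute with each $P_k$. Hence they act on $\mathcal H_0$ as $\bigoplus_kU_k^{\mathcal A}(g)\otimes U_k^{\mathcal B}(g)$, where the factors are projective representations.

Invariance of the set of fixed points forces $U_k^{\mathcal B}(g)$ to commute with $\tau_k$. Therefore

$$
\chi_k(g):=\big|\mathrm{Tr}[\tau_kU_k^{\mathcal B}(g)]\big|
$$

depends only on the conjugacy class of $g$. Let $\pi_k:=\mathrm{Tr}[P_k\Lambda(R)]$.

Apply the construction of Appendix D to the single cycle $\Lambda$. Both $R_1$ and $T_1$ are fixed points, so Eq. (18) gives $L_1\in\mathfrak A$. Along the path $e^{-iu\varphi\sigma_j^x}$, the restriction of $\tilde U$ to $\mathcal H_0$ then lies in $\mathfrak A$.

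The first estimate in Eq. (22) uses only Eq. (19), which gives $\|(U-\tilde U)R\|_1\le C\epsilon\ell^{3/2}\sqrt n\,\varphi$. Consequently,

$$
\sum_k\pi_k\,\chi_k(e^{-i\varphi\sigma_j^x})\ge\big|\mathrm{Tr}[R_1\tilde U^\dagger U]\big|\ge1-C\epsilon\ell^{3/2}\sqrt n\,\varphi-2\epsilon .
$$

The matrices $\sigma_j^x$ and $\sigma_j^z$ are conjugate, so the same bound holds for $e^{-i\varphi\sigma_j^z}$. For the unitary $U$ of Eq. (2), Eq. (27) yields

$$
\mathrm{Tr}[U^\dagger\Lambda(UR_1)]=\sum_k\pi_k\,\chi_k(e^{-i\varphi\sigma_j^z})^2 .
$$

Using $\chi^2\ge2\chi-1$ and $\|R_1-R\|_1\le2\epsilon$, we conclude that

$$
v_j(\varphi)\le C\big(\epsilon\ell^{3/2}\sqrt n\,\varphi+\epsilon\big).
$$

Lemma 3(b) with $h=C\max\{1,\sqrt n\,\epsilon\ell^{3/2}\}$ proves the claim. ∎
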